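# Margin Amplification and Lower Bounds for Latent Structural Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear predictors with latent structure, normalized so that the weight vector and the feature vector of each complete output have norm at most one. We show that any class of predictors computed by a circuit of polynomial size and polylogarithmic depth can be represented with any fixed margin below one, with exact decoding by a dynamic program of polynomial size. A chain model of quasi-polynomial size also suffices. In particular, the margin of a finite precision Viterbi decoder can be raised from exponentially small to nearly one without changing any prediction. We derive statistical and computational lower bounds for tree models at constant margin. We also give tree models on which regularized probit loss converges at rate $O(\ln n/n)$, while ramp loss minimization, for every choice of regularization parameter, has task loss at least $1/4$ until $n$ is roughly the square root of the model size.

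## 1 Introduction

Systems for tagging, parsing, alignment and planning commonly choose an output by maximizing a linear score. The candidates are exponentially many, and the maximum is found by dynamic programming. Part of each candidate, such as an alignment or a derivation, is often missing from the training data. Training then minimizes a regularized surrogate such as latent hinge loss [21], ramp loss or probit loss [15]. The usual justification for the regularizer is that a problem solved with a large margin is a simple problem.

Without latent structure this justification is sound. The perceptron learns a separable problem with a number of mistakes determined by the normalized margin, however many labels there are [7]. Large margins are also hard to come by. Under every feature map, the parity functions on $k$ bits have margin $O(2^{-k/2})$ [10].

With latent structure less is known. McAllester and Keshet [15] prove generalization bounds and consistency for probit loss and ramp loss. Their probit bound depends only on the norm of the weight vector. Their ramp bound has a worse rate and also involves the logarithm of the number of candidates, which typically grows linearly with the size of the structure. They ask whether the difference is real. Bounds that exploit a decomposition into parts [20, 8, 16] also grow with the number of parts when only the norm of the whole feature vector is controlled. The lower bounds of [3] concern a combinatorial dimension rather than a norm. One could therefore hope that a large margin still makes a latent problem simple, provided that decoding is by dynamic programming.

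We show that this fails in a strong way. Every class computed by a circuit of polynomial size and polylogarithmic depth has a latent linear representation with margin $0.99$, decoded by a dynamic program of polynomial size. This includes finite precision Viterbi decoders and finite precision ReLU networks of polylogarithmic depth. For task losses such as Hamming loss, the ramp loss of the representation equals the task loss of the original predictor at a weight vector of norm $1.02$. The dynamic programs have shared subproblems, as in planning. At quasi-polynomial cost they can be replaced by ordinary chain models. There is also a converse, which identifies exactly the classes of binary classifiers having a large margin under shallow dynamic programs. They are the same as the classes having an exponentially small margin.

No such amplification is possible for probit loss. We use this to give tree-structured problems on which probit loss training needs a constant number of examples and ramp loss training needs a number polynomial in the size of the tree. So the advantage of probit loss suggested in [15] does occur, even when decoding takes almost linear time.

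The proofs treat the latent label as the strategy of a prover in an interactive proof, and the weight vector as a codeword that the verifier reads in one place. The score is the probability of acceptance. The feature vector has small norm because the place read is uniformly random whatever the prover does. The protocols themselves are borrowed. Sum-check is due to [14], the checking of encoded inputs to [2], and the protocol for circuits to Goldwasser, Kalai and Rothblum [12], which we use with the method of merging claims from [6]. Games with maximizing and averaging moves were studied in [18], and public-coin verifiers with small memory in [11].

In learning theory the closest work is that of Feldman [9], who uses codewords as weight vectors to show that uniform convergence can be slow for efficiently computable convex functions. Briët, Dvir and Gopi [5] relate slow uniform convergence to locally decodable codes. Neither gives a representation of a prescribed class of predictors by a dynamic program.

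## 2 Formal Setting and Review

Labels are sequences in $\mathcal Y=\Sigma^T$ for a finite alphabet $\Sigma$. We write $\Delta(y,y')$ for the fraction of positions at which two labels differ. There is a finite set $\mathcal S$ of augmented labels, and each $s\in\mathcal S$ determines a label $y(s)$. The remaining information in $s$ is latent. As in [15], feature maps must satisfy $\|\phi(x,s)\|\le1$ for all $x$ and $s$. All of our feature maps are finite dimensional.

The prediction $\hat s_w(x)$ maximizes $w^\top\phi(x,s)$, with ties resolved toward larger loss. Given a task loss $L(y,y')\in[0,1]$ and a standard Gaussian vector $\epsilon$, we have three losses.

$$
\begin{aligned}
L(w,x,y)&=L(y,y(\hat s_w(x)))\\
L_{\rm ramp}(w,x,y)&=\max_s\left(w^\top\phi(x,s)+L(y,y(s))\right)-\max_s w^\top\phi(x,s)\\
L_{\rm probit}(w,x,y)&=\mathbb E_\epsilon\left[L(w+\epsilon,x,y)\right]
\end{aligned}
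$$

Omitting $(x,y)$ denotes the expectation under the source distribution, and $\hat L^n$ denotes an average over $n$ IID examples. We will use corollary 1 of [15], which is taken from [13], with its parameter set to one. With probability at least $1-\delta$, every $w$ satisfies

$$
L_{\rm probit}(w)\le 2\left(\hat L^n_{\rm probit}(w)+\frac{\frac12\|w\|^2+\ln\frac1\delta}{n}\right).\tag{1}
$$

Theorem 4 of [15] shows that $O((1+\|w\|^2)\ln|\mathcal S|)$ examples suffice to come within a constant of $L_{\rm ramp}(w)$.

We say that $\phi$ *realizes* a class of functions $f:\mathcal X\to\mathcal Y$ *with margin* $\gamma>0$ if each $f$ in the class has a unit vector $w_f$ such that, for all $x$ and $s$,

$$
w_f^\top\phi(x,s)\le\max_{s'}w_f^\top\phi(x,s')-\gamma\,\Delta(y(s),f(x)).\tag{2}
$$

In particular $w_f$ predicts $f(x)$. Suppose that the task loss satisfies $L(y,y')\le L(y,y'')+\Delta(y',y'')$. This holds for normalized Hamming loss, for normalized edit distance, and for every task loss when $T=1$. By (2), both maxima defining the ramp loss of $w_f/\gamma$ are then attained at $\hat s_{w_f}(x)$. Hence

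$$
L_{\rm ramp}(w_f/\gamma,x,y)=L(y,f(x))\qquad\text{for all }x,y.\tag{3}
$$

The same holds for any larger multiple of $w_f$.

We consider two kinds of tractable feature map. A *tree model* has a variable at each of the $V$ vertices of a tree, with at most $Q$ states per variable. Each edge has a set of allowed pairs of states, and $\mathcal S$ is the set of allowed assignments. Each label symbol is a function of the state of one designated vertex, and $\phi(x,s)=\sum_v\phi_v(x,s_v)$. Given the vertex scores, decoding takes $O(VQ^2)$ operations. A *chain model* is a tree model whose tree is a path.

A *program* is a rooted acyclic graph whose internal nodes are max nodes and average nodes, and whose leaves carry vectors depending on $x$. The root averages $T$ max nodes, called output nodes, which have no other parent and whose children are indexed by $\Sigma$. An augmented label selects a child at each max node, and $y(s)$ lists the selections at the output nodes. The vector $\phi(x,s)$ is the expected vector at the leaf reached by following these selections and moving to a uniformly random child at each average node. Feature maps of this kind are used in maximum margin planning [19]. The size of a program is its number of edges, and its depth is the length of its longest path. One backward pass decodes it exactly. In both kinds of model, only the feature vectors depend on $x$.

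Finally we review sum-check. Let $\mathbb F$ be a field with $q$ elements and let $H\subseteq\mathbb F$ have $\kappa\ge2$ elements. A function $U:H^m\to\mathbb F$ has a unique polynomial extension of degree less than $\kappa$ in each variable,

$$
\tilde U(r)=\sum_{g\in H^m}\delta_g(r)\,U(g),\qquad r\in\mathbb F^m,
$$

where $\delta_g$ is the extension of the indicator of $g$.

Let $P$ be a polynomial in $l$ variables, of degree at most $2\kappa-2$ in each. A prover claims that the sum of $P$ over $H^l$ is $c_0$. In round $j=1,\dots,l$ the prover names a univariate polynomial $\pi_j$ of degree at most $2\kappa-2$. The verifier rejects unless $\sum_{a\in H}\pi_j(a)=c_{j-1}$. It then draws a uniform challenge $\rho_j\in\mathbb F$, reveals it, and sets $c_j=\pi_j(\rho_j)$. The verifier does not need to know $P$.

**Lemma 1** (from [14]). *If the claim is true, there is a prover that is never rejected and always ends with $c_l=P(\rho)$. Its messages depend only on $P$ and the earlier challenges. If the claim is false, then for every prover the probability of ending unrejected with $c_l=P(\rho)$ is at most $l(2\kappa-2)/q$.*

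*Proof.* The honest message is $\pi_j^*(a)=\sum_{u\in H^{l-j}}P(\rho_1,\dots,\rho_{j-1},a,u)$. If $c_{j-1}$ differs from the corresponding true partial sum, then any accepted $\pi_j$ differs from $\pi_j^*$. The two agree at no more than $2\kappa-2$ points, so $c_j$ is correct with probability at most $(2\kappa-2)/q$. Now sum over the rounds. $\square$

## 3 Large Margins for Tree Models

Tree models need only one application of sum-check, so we treat them first. The *parities* on $k$ bits are the functions $f_\theta(x)=(-1)^{\theta^\top x}$ with $\theta,x\in\{0,1\}^k$.

**Theorem 1** (Amplification on Trees). *Fix $\eta\in(0,1)$.*

*(a) For every $d$ and $0<\gamma\le1/2$ there is a tree model on the unit ball of $\mathbb R^d$, with $V,Q\le(d/\gamma)^{O(1)}$, that realizes with margin $1-\eta$ a class $\{f_u:\|u\|=1\}$ such that $f_u(x)=\operatorname{sign}(u^\top x)$ whenever $|u^\top x|\ge\gamma$.*

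*(b) For infinitely many $k$, the parities on $k$ bits are realized with margin $1-\eta$ by a tree model with $V\le k^{2+o(1)}$ and $Q\le k^{o(1)}$. For each fixed integer $\nu\ge1$ the same holds with $V\le k^{1+1/\nu+o(1)}$ and $\ln Q=O(\ln^\nu k)$.*

Both parts use a tree that computes inner products over $\mathbb F$. We identify $\mathbb F^k$, for $k=\kappa^m$, with the functions on $H^m$. The vertices are the sequences $\rho\in\mathbb F^j$ with $0\le j\le m$, and the children of $\rho$ are the sequences $\rho a$ with $a\in\mathbb F$. The states and constraints are as follows.

- An internal vertex $\rho$ holds a polynomial $\pi_\rho$ of degree at most $2\kappa-2$. Its *value* is $c_\rho=\sum_{a\in H}\pi_\rho(a)$.
- A leaf $r\in\mathbb F^m$ holds a pair $(c_r,b_r)\in\mathbb F^2$.
- The edge from $\rho$ to $\rho a$ requires $c_{\rho a}=\pi_\rho(a)$.

Thus $V\le2q^m$ and $Q\le q^{2\kappa}$. Take orthonormal vectors $e_{r,b}$ for $r\in\mathbb F^m$ and $b\in\mathbb F$, and define

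$$
\phi(x,s)=q^{-m/2}\sum_{r:\ \tilde x(r)b_r=c_r}e_{r,b_r},\qquad\quad w_\theta=q^{-m/2}\sum_{r\in\mathbb F^m}e_{r,\tilde\theta(r)}.\tag{4}
$$

Then $\|\phi(x,s)\|\le1$ and $\|w_\theta\|=1$.

**Lemma 2.** *For all $\theta,x\in\mathbb F^k$, some assignment with root value $\theta^\top x$ has score $w_\theta^\top\phi(x,s)=1$. Every assignment with a different root value has score at most $2\kappa m/q$.*

*Proof.* The score is the fraction of leaves at which $b_r=\tilde\theta(r)$ and $c_r=\tilde x(r)\tilde\theta(r)$. The polynomials of an allowed assignment form a prover strategy that is never rejected. Apply lemma 1 to $P=\tilde x\tilde\theta$, whose sum over $H^m$ is $\theta^\top x$. For the first statement use the honest strategy and $b_r=\tilde\theta(r)$. $\square$

To prove theorem 1(b), let $q$ be the least power of two that is at least $2\kappa m/\eta$. Restrict the root value $c$ to $\{0,1\}$ and let the label be $(-1)^c$. Lemma 2 gives margin $1-\eta$. Now let $m$ grow. For $\kappa=\lceil m/\ln m\rceil$ we have

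$$
\ln k=(1+o(1))\,m\ln m,\qquad \ln V\le(2+o(1))\,m\ln m,\qquad\ln Q=O(m).
$$

For $\kappa=m^\nu$ we have

$$
\ln k=\nu\, m\ln m,\qquad \ln V\le(\nu+1+o(1))\,m\ln m,\qquad\ln Q=O(m^\nu\ln m).
$$

These are the two sets of bounds claimed.

To prove theorem 1(a), let $K=\lceil3\sqrt d/\gamma\rceil$. Round $Ku$ and $Kx$ toward zero to get integer vectors $\theta$ and $\xi$. Then $|\theta^\top\xi/K^2-u^\top x|\le2\sqrt d/K<\gamma$. So we may take $f_u(x)=\operatorname{sign}(\theta^\top\xi)$, with $\operatorname{sign}(0)=1$.

Let $\kappa=m$ be the least integer with $m^m\ge dK$, and pad the vectors with zeros. Take the first $J=\lceil(2/\eta)\log_2(2dK^2)\rceil$ primes exceeding $4m^2/\eta$. For each such prime $p$ build the tree above over $\mathbb F_p$, using a separate block of coordinates, and scale its features and weights by $J^{-1/2}$. Join these trees to a new root that holds an integer $c$ with $|c|\le dK^2$. The tree for $p$ must have root value $c\bmod p$, and the label is $\operatorname{sign}(c)$.

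The norm conditions still hold, and the score is the average of the $J$ original scores. The value $c=\theta^\top\xi$ permits score one. Any other value is congruent to $\theta^\top\xi$ modulo at most $\log_2(2dK^2)\le\eta J/2$ primes. Each remaining tree scores at most $\eta/2$ by lemma 2, so the average is at most $\eta$. Since $J=O(m\ln m)$, all the primes are $m^{O(1)}$. Therefore $V,Q\le m^{O(m)}=(d/\gamma)^{O(1)}$, which completes the proof of theorem 1.

## 4 Large Margins for Dynamic Programs

We now turn to general circuits. A circuit consists of input bits and NAND gates of fan-in two, and its size counts both. It *computes* a class $\{f_\theta\}$ if it takes bit strings $\theta$ and $x$ as input and has, for each position $t$ and symbol $a$, a separate gate $o(t,a)$ that equals one exactly when the $t$-th symbol of $f_\theta(x)$ is $a$. The following is our main theorem.

**Theorem 2** (Amplification for Circuits). *Suppose that a circuit of size $M\ge16$ and depth $D\ge1$ computes $\{f_\theta\}$. For every $\eta\in(0,1)$, this class is realized with margin $1-\eta$ by a program of depth $O(D\ln M)$ whose size, dimension and leaf norms are at most*

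$$
M^{O\left(1+\frac{\ln(D/\eta)}{\ln\ln M}\right)}.\tag{5}
$$

*It is also realized with margin $1-\eta$ by a chain model with $V,Q\le\exp(O(D\ln^3(M/\eta)))$. The constants are absolute.*

If $D$ and $1/\eta$ are polylogarithmic in $M$, then the program has polynomial size and the chain has quasi-polynomial size. For fixed $\eta$ the program has quasi-polynomial size at every depth.

To prove theorem 2 we describe a protocol and then convert it to a feature map. Let $\kappa=m$ be the least integer with $m^m\ge M$. Let $q$ be the least power of two with

$$
q\ge(4D+2)\,m^2/\eta.
$$

Assign the inputs and gates to distinct slots $g\in H^m$. For a gate $g$, let $g'$ and $g''$ be its arguments and put $\chi(g)=1$. For every other slot put $g'=g''=g$ and $\chi(g)=0$. Regard $\theta$ and $x$ as functions on $H^m$ that vanish outside their own slots, and define

$$
U_0=\theta+x,\qquad U_j(g)=\chi(g)+U_{j-1}(g')\,U_{j-1}(g'').\tag{6}
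$$

The field has characteristic two, so (6) copies the inputs and evaluates the gates. By induction $U_j$ is correct at all gates of depth at most $j$. In particular $U_D$ contains the outputs.

A *claim at level $j$* asserts that $\sum_g\mu(g)U_j(g)=c$, where $c\in\mathbb F$ and

$$
\mu(g)=\delta_g(u)+\beta\,\delta_g(v)\qquad\text{for some }u,v\in\mathbb F^m,\ \beta\in\mathbb F.\tag{7}
$$

Equivalently, it asserts that $\tilde U_j(u)+\beta\tilde U_j(v)=c$. The statement $U_D(o(t,a))=1$ is a claim at level $D$.

From a claim $(\mu,c)$ at level $j\ge1$ the protocol *descends* as follows. Define

$$
A_\mu(u,v)=\sum_g\mu(g)\,\delta_{g'}(u)\,\delta_{g''}(v),\qquad P(u,v)=A_\mu(u,v)\,\tilde U_{j-1}(u)\,\tilde U_{j-1}(v).
$$

The polynomial $P$ has degree at most $2m-2$ in each of its $2m$ variables. By (6), the claim is true exactly when the sum of $P$ over $H^{2m}$ is $c-\sum_g\mu(g)\chi(g)$.

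1. Run sum-check on this assertion. It ends at a point $(u,v)$ with a value $c^*$.
2. The prover names $b_1,b_2\in\mathbb F$. The verifier rejects unless $A_\mu(u,v)\,b_1b_2=c^*$.
3. The verifier draws a uniform $\beta\in\mathbb F$. The new claim, at level $j-1$, is $\tilde U_{j-1}(u)+\beta\tilde U_{j-1}(v)=b_1+\beta b_2$.

From a claim $(\mu,c)$ at level zero the protocol *finishes*. It runs sum-check on the assertion that $\tilde\mu\tilde U_0$ sums to $c$ over $H^m$, ending at a point $r$ with a value $c^*$. The prover names $b\in\mathbb F$, and the verifier rejects unless $\tilde\mu(r)\,b=c^*$. If there has been no rejection, the *outcome* is $(r,b)$. We call the outcome *correct* if $b=\tilde U_0(r)$. None of the verifier's tests involves $\theta$ or $x$.

**Lemma 3.** *Start the protocol from a claim at level $D$.*

*(i) If the claim is true, the honest prover always produces a correct outcome.*

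*(ii) If the claim is false, every prover produces a correct outcome with probability at most $\eta$.*

*(iii) For every prover and every $r$, the probability of an outcome of the form $(r,b)$ is at most $q^{-m}$.*

*Proof.* For (i), use the honest messages of lemma 1 together with $b_1=\tilde U_{j-1}(u)$, $b_2=\tilde U_{j-1}(v)$ and $b=\tilde U_0(r)$. Every claim reached is then true.

For (ii), consider a descent from a false claim. Except with probability $2m(2m-2)/q$, sum-check rejects or ends with $c^*\ne P(u,v)$. In the latter case any accepted pair $(b_1,b_2)$ differs from $(\tilde U_{j-1}(u),\tilde U_{j-1}(v))$, so the new claim is true for at most one $\beta$. A false claim therefore becomes true with probability at most $4m^2/q$. At level zero, a correct outcome implies $c^*=\tilde\mu(r)\tilde U_0(r)$. From a false claim this has probability at most $2m^2/q$. The total is at most $(4D+2)m^2/q\le\eta$.

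For (iii), imagine that the challenges continue to be drawn after a rejection. The point $r$ consists of $m$ independent uniform challenges, and rejection can only lower the probability of an outcome. $\square$

We attach the zero vector to a rejection, and to the outcome $(r,b)$ we attach

$$
\psi(x,r,b)=q^{m/2}\,e_{r,\,b-\tilde x(r)}.
$$

These vectors are long, but their expectation is short. If a prover produces $(r,b)$ with probability $p(r,b)$, then lemma 3(iii) gives

$$
\|\mathbb E[\psi]\|^2=q^m\sum_{r,b}p(r,b)^2\le q^m\sum_r\Big(\sum_bp(r,b)\Big)^2\le1.\tag{8}
$$

We use the unit vector $w_\theta$ of (4). Since $\tilde U_0=\tilde\theta+\tilde x$, the product $w_\theta^\top\psi(x,r,b)$ is one for a correct outcome and zero otherwise.

Now let $s$ specify, for each position $t$, a symbol $y_t$ and a prover strategy for the claim $U_D(o(t,y_t))=1$. Let $\phi(x,s)$ be the average over $t$ of the corresponding vectors $\mathbb E[\psi]$. By (8) we have $\|\phi(x,s)\|\le1$. By lemma 3(i), the label $f_\theta(x)$ with honest strategies has score one. By lemma 3(ii), every $s$ satisfies

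$$
w_\theta^\top\phi(x,s)\le1-(1-\eta)\,\Delta(y(s),f_\theta(x)).
$$

This proves (2) for any set of strategies that includes the honest ones. It remains to implement such a set in each of the two models.

For the program, observe that the verifier needs to remember only the round number, the current $\mu$, the challenges of the current sum-check, and the current value. There are $R=D(2m+1)+m+1\le q$ rounds. By (7), each round has at most $q^{2m+1}\cdot q^{2m}\cdot q$ memory states. Make each memory state a max node, with one child for each of the at most $q^{2m-1}$ messages. A rejected message leads to the zero leaf. An accepted final message leads to the leaf for its outcome. Any other accepted message leads to an average node whose $q$ children are the next memory states. Child $a$ of output node $t$ is the initial state for the claim $U_D(o(t,a))=1$.

Every selection of children defines prover strategies. For fixed $\theta$ and $x$ the honest message is a function of the memory state, so the honest strategies arise from a single selection. The depth is $O(R)$, the size is $O(q^{6m+3})$, the dimension is $q^{m+1}$, and leaf norms are at most $q^{m/2}$. Since $m\ln m=O(\ln M)$ and $m=O(\ln M/\ln\ln M)$, we obtain (5).

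For the chain, list the tuples $(t,\rho_1,\dots,\rho_{R-1})$ in lexicographic order, where the $\rho_j\in\mathbb F$ are all the challenges of a run. The state at each tuple is a symbol $y_t$ together with a sequence of $R$ messages. Two adjacent tuples that share $t$ and their first $j\ge0$ challenges must agree on $y_t$ and on their first $j+1$ messages. Tuples with a common prefix are consecutive. So the allowed assignments are exactly the choices, for each $t$, of a symbol and a strategy in which each message depends only on earlier challenges. The feature of a vertex is the vector attached to its run, divided by $Tq^{R-1}$. We have $V=Tq^{R-1}$ and $Q\le|\Sigma|q^{2mR}$. This completes the proof of theorem 2.

Theorem 2 applies in particular to predictors that are already linear, whatever their margin.

**Corollary 1.** *Fix $\eta\in(0,1)$. Consider a chain model with integer features and weights, not necessarily normalized, whose length, number of states, dimension and bit precision are at most $N$. Break ties lexicographically. The resulting class of Viterbi predictors is realized with margin $1-\eta$ by a program of size $N^{O(1)}$, and by a chain model with $V,Q\le\exp((\ln N)^{O(1)})$.*

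*Proof.* Let $\theta$ be the bits of the weights, and represent $x$ by the bits of its table of vertex features. Multiply scores by $Q^V$ and subtract the base-$Q$ numeral of the assignment. The result is still a sum of vertex scores, and its unique maximizer is the lexicographically first maximizer of the original score. The best score with a given state at a given vertex is obtained from two iterated max-plus matrix products. Each can be evaluated by a balanced binary tree. Sums, products and comparisons of integers have circuits of polynomial size and polylogarithmic depth, so the prediction does too. Now apply theorem 2. $\square$

For binary classifiers there is a converse. Consider a sequence of classes $\mathcal C_N$. Call a sequence of programs *shallow* if the size and dimension are $N^{O(1)}$, the depth is $(\ln N)^{O(1)}$, and leaf norms are at most $2^{N^{O(1)}}$.

**Corollary 2.** *For fixed $\eta\in(0,1)$ and classes $\mathcal C_N$ of binary classifiers, the following are equivalent.*

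*(a) Shallow programs realize $\mathcal C_N$ with margin $2^{-N^{O(1)}}$.*

*(b) Shallow programs realize $\mathcal C_N$ with margin $1-\eta$.*

*(c) Classifiers $f\in\mathcal C_N$ and inputs $x$ have separate encodings by $N^{O(1)}$ bits, from which a circuit of size $N^{O(1)}$ and depth $(\ln N)^{O(1)}$ computes $f(x)$.*

*Proof.* Theorem 2 shows that (c) implies (b), after padding the circuit to size at least $N$. Clearly (b) implies (a). Assume (a) with margin $\gamma$. Encode $f$ by rounding $w_f$, and encode $x$ by rounding its leaf vectors. Polynomially many bits determine every leaf score to within $\gamma/8$. Maxima and averages do not increase the largest error. So a backward pass with polynomially many bits of precision finds the best score of each label to within $\gamma/4$, and comparing the two gives $f(x)$. Each node is evaluated in polynomial size and polylogarithmic depth, which gives (c). $\square$

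## 5 A Separation of Convergence Rates

In this section labels are $\pm1$ and the task loss is zero-one loss. Theorem 1(b) lets us transfer the classical lower bounds for parities to tree models with constant margin. Let $P_\theta$ be the distribution of $(x,f_\theta(x))$ for uniform $x\in\{0,1\}^k$.

**Corollary 3.** *Take either parity model of theorem 1(b) with $\eta=1/2$, so that under each $P_\theta$ a weight vector of norm $2$ has zero ramp loss.*

*(a) Every learner using $n$ examples has expected task loss at least $(1-2^{n-k})/2$ under some $P_\theta$.*

*(b) Suppose that a deterministic learner sees only $J$ expectations of $[-1,1]$-valued functions, each with adversarial error at most $\tau$. For all but $(J+1)/\tau^2$ values of $\theta$, its task loss can be forced to be at least $(1-\tau)/2$.*

*(c) For each $B\ge2$ there is a feature map on the same tree for which every learner, under some distribution, has expected task loss at least*

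$$
\min_{\|w\|\le B}L_{\rm ramp}(w)+\Omega\left(\min\left(1,\ B\sqrt{k/n}\right)\right).
$$

*Proof.* For (a), draw $\theta$ uniformly. With probability at least $1-2^{n-k}$ the test input lies outside the span of the training inputs over $\mathbb F_2$. Its label is then uniform given the sample.

For (b) we follow [4]. Write a query as $g_0(x)+y\,g_1(x)$ and answer $\mathbb E[g_0]$. This is valid unless $|\mathbb E[g_1f_\theta]|>\tau$. The parities are orthonormal, so each query excludes at most $\tau^{-2}$ values of $\theta$. Likewise the final predictor has correlation above $\tau$ with at most $\tau^{-2}$ parities.

For (c), take $K=\lfloor B^2/4\rfloor$ orthogonal copies of the feature space, and let the input also specify which copy is used. The vectors $(2w_{\theta_1},\dots,2w_{\theta_K})$ have norm at most $B$ and satisfy (3). They produce every labeling of the $Kk$ inputs consisting of a copy and a coordinate vector. On $Kk$ inputs, the minimax expected excess loss over the best labeling is $\Omega(\min(1,\sqrt{Kk/n}))$ [1, theorem 5.2]. $\square$

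Recall that $\ln|\mathcal S|\le V\ln Q$. So the factor $\ln|\mathcal S|$ in the sample size given by [15] cannot be replaced by any power below $1/2$ for trees decoded in time $V^{1+o(1)}$. It cannot be replaced by any power below one for trees decoded in quasi-polynomial time. For programs there is also a cryptographic obstruction. The feature map of theorem 2 is computable in time polynomial in (5). If pseudorandom functions exist in polylogarithmic depth, as they do under the decisional Diffie–Hellman assumption [17], then no polynomial time algorithm learns all such programs at margin $0.99$.

Probit loss behaves differently. Suppose that under some feature map each $P_\theta$ has a vector of norm at most $B$ with probit loss at most $1/10$. Taking $\delta=1/20$, the minimizer of the right side of (1) has expected probit loss at most $1/4+(B^2+6)/n$. At $n=k-2$, corollary 3(a) forces this to be at least $3/8$. So $B^2\ge k/8-7$ under every feature map, although ramp loss can be made zero at norm close to one.

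This does not yet compare the two learning rules, since corollary 3 limits both. The next theorem compares them on a single problem.

**Theorem 3** (Separation of Probit Loss and Ramp Loss). *Take either parity model of theorem 1(b) with $\eta=1/2$. There is a feature map on the same tree, and a distribution with $\inf_wL(w)=0$, such that the following hold for all $n\ge2$.*

*(a) With probability at least $1-\delta$, every minimizer $\hat w$ of $\hat L^n_{\rm probit}(w)+\frac1{2n}\|w\|^2$ satisfies $L_{\rm probit}(\hat w)\le C\ln(n/\delta)/n$, where $C$ is an absolute constant.*

*(b) With probability at least $1-e^{-n/8}-2^{n-k}$, for all $\lambda>0$, every minimizer $\hat w$ of $\hat L^n_{\rm ramp}(w)+\frac\lambda{2n}\|w\|^2$ satisfies $L(\hat w)\ge1/4$ and $L_{\rm probit}(\alpha\hat w)\ge1/8$ for every $\alpha>0$.*

The last inequality covers the randomized predictor for which [15] proves the consistency of ramp loss.

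To prove theorem 3, let $\phi_0(\xi,s)$ be the parity feature map and put $\phi_0(\bot,s)=0$. For $x=(x_1,x_2,\xi)$ define

$$
\phi(x,s)=\tfrac12\big(y(s)\,x_1,\ y(s)\,x_2,\ \phi_0(\xi,s)\big).
$$

The first two coordinates are features of the root. The label $y$ is uniform. With probability $1/2$ the example is *plain* and $x=(y,0,\bot)$. Otherwise it is *coded* and $x=(-y/8,\ y/48,\ \xi)$, where $\xi$ is a uniform nonzero vector in $\{0,1\}^k$ independent of $y$. In both cases $\|\phi(x,s)\|\le1$.

Write $w=(w_1,w_2,w_0)$ and define

$$
G(w_0,\xi)=\tfrac12\Big(\max_{y(s)=1}w_0^\top\phi_0(\xi,s)-\max_{y(s)=-1}w_0^\top\phi_0(\xi,s)\Big).
$$

Let $F$ be the best score of the true label minus the best score of the other label. Then

$$
F=w_1\quad\text{(plain)},\qquad\qquad F=-\frac{w_1}8+\frac{w_2}{48}+y\,G(w_0,\xi)\quad\text{(coded)}.\tag{9}
$$

The task loss is one exactly when $F\le0$, and the ramp loss is $\min(1,\max(0,1-F))$. The vector $w^*=(t,54t,0)$ gives $F=t$ on every example, so $\inf_wL(w)=0$.

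For part (a) we first show that $\mathbb E_\epsilon[G(\epsilon,\xi)]=0$. Choose $\theta$ with $\theta^\top\xi$ odd, and let $s^\theta$ be its honest assignment from lemma 2. All constraints in the tree are additive. So adding $s^\theta$ to an assignment, vertex by vertex, is a bijection of $\mathcal S$ that exchanges the two labels. It preserves each test $\tilde\xi(r)b_r=c_r$, and it acts on features by the permutation $e_{r,b}\mapsto e_{r,b+\tilde\theta(r)}$. The two maxima in $G(\epsilon,\xi)$ therefore have the same distribution.

It follows that, on each example, the value of $F$ at $w^*+\epsilon$ has mean $t$. Since $G$ is 1-Lipschitz in $w_0$, this value is a $\sqrt2$-Lipschitz function of $\epsilon$. Gaussian concentration gives $L_{\rm probit}(w^*,x,y)\le e^{-t^2/4}$. For $t=2\sqrt{\ln n}$ we get $\hat L^n_{\rm probit}(w^*)\le1/n$ and $\|w^*\|^2=O(\ln n)$. Part (a) now follows from (1), whose right side is minimized by $\hat w$.

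For part (b), Hoeffding's inequality shows that at least a quarter of the examples are plain, except with probability $e^{-n/8}$. The sampled vectors $\xi$ are linearly independent over $\mathbb F_2$, except with probability $2^{n-k}$. Assume both events. Then some parity $f_\theta$ agrees with the labels of all coded examples, and on those examples $y\,G(w_\theta,\xi)\ge1/4$. By (9), the vector $(1,0,5w_\theta)$ has zero empirical ramp loss. Every minimizer $w$ therefore satisfies $\|w\|\le\sqrt{26}<6$, whatever the value of $\lambda$. We claim that

$$
w_1\le0\qquad\text{or}\qquad w_2\le6w_1.\tag{10}
$$

If $w_1\ge1$, this follows from the norm bound. Suppose that $0<w_1<1$. Increasing $w_1$ lowers the empirical loss at rate at least $1/4-1/8$, so optimality requires $\lambda w_1/n\ge1/8$. Decreasing $w_2$ raises the empirical loss at rate at most $1/48$, so optimality requires $\lambda w_2/n\le1/48$. Hence $w_2\le w_1/6$, which proves (10).

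If $w_1\le0$, all plain examples are misclassified. If $w_2\le6w_1$, the linear part of $F$ on coded examples is nonpositive. Also $y\,G(w_0,\xi)\le0$ with probability at least $1/2$, because $y$ is independent of $\xi$. In either case $L(w)\ge1/4$.

Now replace $w$ by $\alpha w+\epsilon$. In each case the relevant linear part remains nonpositive with probability at least $1/2$. That event is independent of $y\,G(\alpha w_0+\epsilon_0,\xi)$, which is still nonpositive with probability at least $1/2$. Thus $L_{\rm probit}(\alpha w)\ge1/8$, and theorem 3 is proved.

## 6 Discussion and Open Problems

For shallow dynamic programs with latent structure, requiring a margin near one excludes no class of binary classifiers that has an exponentially small margin. A small ramp loss at a small norm is therefore not, by itself, evidence that a problem is simple. A small probit loss at a small norm is such evidence, by (1). Theorem 3 shows that this distinction can decide which learning rule succeeds.

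These are worst-case results about constructed feature maps, and they do not show that probit loss is better on every problem. Our tree and chain models use hard constraints and a growing number of states. The normalization also matters. We bound the norm of the whole feature vector, as in [15], while the sum of the norms of the parts in (4) can be of order $\sqrt V$. There is thus no conflict with bounds stated in terms of the number and norms of the parts [20, 8, 16].

Three questions remain open. The first is whether margins can be amplified within chain models at polynomial cost. Corollary 1 achieves polynomial cost only by passing to programs. The second is whether programs of polynomial size suffice for all circuits of polynomial size. In our construction a deep circuit needs a large field, and the program must store a point of $\mathbb F^m$ and a whole message. The third is the true sample complexity at constant margin for trees decoded in almost linear time, which we have placed between $V^{1/2-o(1)}$ and $V^{1+o(1)}$.
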